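# The Exact Exponent of Open Weak CAD Projection in the Best Linear Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open weak CAD projection of Han, Dai, Hong and Xia eliminates a block of variables by taking gcds over all orders inside the block. We determine how much this can save when the coordinates may also be changed linearly. Suppose that $n-1$ of the $n$ variables are eliminated in blocks of sizes $m_1,\dots,m_r$, and let $M(k)$ be the largest product of positive integers with sum $k$. For fixed $n$, and for inputs of degree at most $d$ written in their best linear coordinates, the worst-case number of real roots of the final polynomial is $d^{e+o(1)}$, where $e=M(m_1+1)\cdots M(m_r+1)$.

The exponent is $2^{n-1}$ for open CAD, is of order $3^{n/2}$ for the algorithm HpTwo, and is of order $3^{n/3}$ when all orders are used. The lower bound, valid for $d\ge 36n^3$, comes from one polynomial that is hard in every real linear coordinate system. The upper bound holds for every polynomial in general coordinates.

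## 1. Introduction

This paper shows how far gcd computation and linear changes of coordinates, used together, can shrink the projection polynomials of open weak CADs. We begin with the background.

Cylindrical Algebraic Decomposition (CAD), due to Collins (1975), eliminates one variable at a time, and each elimination can square the degree. With the operator of Brown (2001), a polynomial of degree $d$ in $n$ variables leads to a univariate polynomial with at most $d^{2^{n-1}}$ roots. Davenport and Heintz (1988) showed that doubly exponential growth is unavoidable for CAD. Brown and Davenport (2007) gave inputs for which it occurs under every variable order.

These lower bounds rely on cylindricity. Han, Dai and Xia (2014) and Han, Dai, Hong and Xia (2017) gave up cylindricity. Their operator $\mathrm{Hp}$ keeps only the factors that appear under all orders of a block of variables, and it still yields a sample point in every component of $f\neq0$. The block sizes are left to the user. Their main algorithm has a single block, and their program HpTwo has blocks of size two.

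They observed that nothing is saved on symmetric input, and they expected the worst case to remain doubly exponential. However, symmetry is destroyed by a linear change of coordinates, and such a change is harmless when one wants sample points or a test of semi-definiteness. They also conjectured that $\mathrm{Hp}$ of a generic form is its discriminant, which has singly exponential degree. Han (2016) proved this for ternary forms, using Busé and Mourrain (2009). One may therefore hope that $\mathrm{Hp}$ is singly exponential once the coordinates are well chosen.

We show that it is not, and we find the exact exponent of $d$ for every choice of block sizes (Theorem 4). Merging two blocks always lowers the exponent, but the exponent never falls below $M(n)$, which is about $3^{n/3}$. We know of no published bound of either kind for $\mathrm{Hp}$.

Several ideas in the proofs have earlier sources.

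- Composing a map with itself through auxiliary variables goes back to Davenport and Heintz (1988) and Brown and Davenport (2007). We arrange the composition so that it survives both the gcds and the change of coordinates.
- We count ramification points of a curve by the Hilbert function of a hyperplane section, as in Castelnuovo's genus bound. Kollár (2015) and Walsh (2019) prove related bounds for intersection points of curves. To iterate such a count, we must also control the Hilbert function of the points counted.
- Lemma 18 is a form of the properness of polar varieties in general coordinates (Safey El Din and Schost, 2003). Equation (8) is a form of Cayley's condition for associated hypersurfaces (Gelfand, Kapranov and Zelevinsky, 1994, Chapter 4).

The paper is organized in the following way. Section 2 states the problem and the main theorem. Section 3 collects elementary facts. Section 4 proves the lower bound. Sections 5 and 6 prove the upper bound. Section 7 compares the resulting algorithms.

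## 2. Problem: Projection in the best coordinates

All polynomials to be projected are nonzero and are taken up to constant factors. We write $V(g)$ for the complex zero set of $g$ and $\bar g$ for its squarefree part.

**Definition 1** (Brown, 2001; Han et al., 2017). If $g$ involves $y$, let $\mathrm{Bp}(g,[y])=\mathrm{Res}(\bar g,\partial\bar g/\partial y,y)$. Otherwise let $\mathrm{Bp}(g,[y])=g$. Put $\mathrm{Hp}(g,[\,])=g$ and
$$\mathrm{Hp}(g,[y_1,\dots,y_m])=\gcd_{1\le i\le m}\ \mathrm{Bp}\big(\mathrm{Hp}(g,[y_1,\dots,\widehat{y_i},\dots,y_m]),[y_i]\big).$$

**Definition 2** (Schedule). A *schedule* for $n\ge2$ variables is a list $\mathbf m=(m_1,\dots,m_r)$ of positive integers with sum $n-1$. Put $n_1=n$ and $n_{i+1}=n_i-m_i$. The $i$-th *block* is $\mathbf y_i=(x_{n_i},\dots,x_{n_{i+1}+1})$. We denote by $\mathrm{Hp}_{\mathbf m}(f)$ the polynomial in $x_1$ obtained from $f$ by applying $\mathrm{Hp}(\cdot,[\mathbf y_1]),\dots,\mathrm{Hp}(\cdot,[\mathbf y_r])$ in turn.

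**Example 3.** The schedule $(1,\dots,1)$ gives the projection of open CAD. The schedules $(2,\dots,2)$ and $(2,\dots,2,1)$ give that of HpTwo. The schedule $(n-1)$ corresponds to the main algorithm of Han et al. (2017). Its output $h_1$ is $\mathrm{Hp}_{(n-1)}(f)$ times a sum of squares of univariate polynomials with gcd $1$, so $h_1$ has the same real roots.

For an invertible matrix $A$, let $f_A(x)=f(A^{-1}x)$. Then $V(f_A)=A\,V(f)$ and $(f_B)_A=f_{AB}$. A statement holds for *general* $A$ if it holds outside a proper algebraic subset, which may depend on the data fixed earlier.

**Problem.** For each schedule $\mathbf m$, determine the growth of
$$R_{\mathbf m}(d)=\max_{\substack{f\in\mathbb Z[x_1,\dots,x_n]\\ \deg f\le d}}\ \ \min_{A\in GL_n(\mathbb R)}\ \#\{\text{distinct real roots of }\mathrm{Hp}_{\mathbf m}(f_A)\}.$$

These roots determine the intervals from which lifting starts. The minimum allows an algorithm to find the best coordinates at no cost.

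Let $M(k)$ be the largest product of positive integers with sum $k$. Its first values are $1,2,3,4,6,9,12,18,27$. For $k\ge2$ the maximum is attained with summands $2$ and $3$, and
$$M(3a)=3^a,\qquad M(3a+1)=4\cdot3^{a-1},\qquad M(3a+2)=2\cdot3^a .$$
Define
$$e_1=1,\qquad e_{i+1}=e_i\,M(m_i+1),\qquad e(\mathbf m)=e_{r+1}=\prod_{i=1}^rM(m_i+1).$$

**Theorem 4** (Main theorem). *There is an absolute constant $C$ such that the following hold for every $n\ge2$ and every schedule $\mathbf m$.*

1. *For every $d\ge36n^3$ there is $F\in\mathbb Z[x_1,\dots,x_n]$ of degree at most $d$ such that, for every $A\in GL_n(\mathbb R)$, the polynomial $\mathrm{Hp}_{\mathbf m}(F_A)$ has at least $\lfloor d/(18n^3)\rfloor^{e(\mathbf m)}$ distinct real roots.*
2. *For every $d\ge2$, every $f\in\mathbb C[x_1,\dots,x_n]$ of degree at most $d$, and general $A$, the polynomial $\mathrm{Hp}_{\mathbf m}(f_A)$ has at most $(Cd\ln^6d)^{e(\mathbf m)}$ distinct complex roots.*

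*In particular, $R_{\mathbf m}(d)=d^{e(\mathbf m)+o(1)}$ for fixed $n$ as $d\to\infty$.*

**Remark 5.** The theorem counts roots, and we do not bound the coefficients of $F$. Part 1 covers in particular the changes of coordinates that preserve $x_1$. Part 2 uses a general change of all $n$ coordinates.

## 3. Preliminaries

We write $\pi_j$ for the projection to the first $j$ coordinates, and $\pi_J$ for the projection to the coordinates in a set $J$.

**Lemma 6.**

1. *If $V(g)\subseteq V(g')$, then $V(\mathrm{Hp}(g,[\mathbf y]))\subseteq V(\mathrm{Hp}(g',[\mathbf y]))$.*
2. *$\mathrm{Bp}(g,[y])$ vanishes at the projection of every singular point of $V(g)$.*
3. *Let $A=A_r\cdots A_1$, where $A_i\in GL_{n_i}$ acts on the first $n_i$ variables. Then $\mathrm{Hp}_{\mathbf m}(f_A)=g_{r+1}$, where*
$$g_1=f,\qquad g_{i+1}=\mathrm{Hp}\big((g_i)_{A_i},[\mathbf y_i]\big).\tag{1}$$
4. *Fix $f$. The number of distinct roots of $\mathrm{Hp}_{\mathbf m}(f_A)$ is a constructible function of $A$. For real $f$ and $A$, the number of distinct real roots is a semi-algebraic function of $A$. For general $A$, all projection polynomials of $f_A$ are specializations of those computed with a matrix of indeterminates.*

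*Proof.* We have $\mathrm{Bp}(g,[y])(x)\ne0$ exactly when $\bar g(x,\cdot)$ is nonzero, has degree $\deg_y\bar g$, and has simple roots. This gives 2. The property passes to factors of $\bar g$, which gives 1 by induction.

All steps of $\mathrm{Hp}(\cdot,[\mathbf y])$ commute with linear changes among the variables outside $\mathbf y$. This gives 3.

Resultants, gcds and squarefree parts are computed from the coefficients by a bounded number of field operations and zero tests. This gives 4. ∎

For $g$ in $N$ variables, put $S_{N-1}(g)=V(g)$. Let $S_{j-1}(g)$ be the union of the $(j-1)$-dimensional components of the singular locus of $S_j(g)$. All sets carry their reduced structure. We shall often use the following rule.

> **(R)** If two $j$-dimensional complex submanifolds of $\mathbb C^N$ lie in $S_j(g)$ and their intersection has pure dimension $j-1$, then the intersection lies in $S_{j-1}(g)$.

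The submanifolds need not be closed. The rule holds because, near a common point at which $S_j(g)$ is smooth, both would coincide with $S_j(g)$.

**Lemma 7.** *For general $A$ and $1\le j\le N$, the polynomial $\mathrm{Hp}(g_A,[x_N,\dots,x_{j+1}])$ vanishes on $\pi_j(A\,S_{j-1}(g))$.*

*Proof.* For general $A$ and every nonempty $J\subseteq\{1,\dots,N\}$, the map $\pi_JA$ sends $S_{|J|-1}(g)$ finitely and birationally onto a hypersurface $Y_J$, possibly empty. We show by downward induction on $|J|$ that $P_J=\mathrm{Hp}(g_A,[x_i:i\notin J])$ vanishes on $Y_J$. This is clear for $|J|=N$.

Let $i\notin J$ and $J'=J\cup\{i\}$. A finite birational map is an isomorphism over the smooth points of its image. Hence $\pi_{J'}A$ sends $S_{|J|-1}(g)$ to singular points of $Y_{J'}$. These are singular points of $V(P_{J'})$, because $Y_{J'}$ is a union of components of $V(P_{J'})$. By Lemma 6(2), $\mathrm{Bp}(P_{J'},[x_i])$ vanishes on $Y_J$. So the reduced equation of $Y_J$ divides each of these polynomials, and hence divides their gcd $P_J$. ∎

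**Lemma 8.** *Let $Y$ be a proper algebraic subset of $GL_n(\mathbb C)$. For general $(B_1,\dots,B_k)$, every $A\in GL_n(\mathbb C)$ satisfies $AB_i\in Y$ for at most $n^2$ indices $i$.*

*Proof.* The tuples $(A,B_1,\dots,B_k)$ with $AB_i\in Y$ for $n^2+1$ given indices form a set of dimension at most $kn^2-1$. Its image in $GL_n(\mathbb C)^k$ is not dense. ∎

## 4. Lower Bound: A polynomial that is hard in all coordinates

We first explain the mechanism for $n=5$ and the schedule $(4)$.

**Example 9.** Fix an integer $q\ge2$ and put $x_0=0$. For $(a,b)\in\{(0,3),(3,2),(2,1)\}$ and integers $0\le\rho,\rho'<q$, consider the hypersurfaces
$$x_5=x_4(qx_a+\rho),\qquad x_4x_b=qx_5+\rho'x_4 .$$
They meet in $\mathbb C^3=\{x_4=x_5=0\}$ and in a second threefold. These two threefolds meet in the plane $x_b=q^2x_a+q\rho+\rho'$ of $\mathbb C^3$. The three families of planes meet in $q^6$ points, with $x_1=0,1,\dots,q^6-1$.

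Let $f$ be the product of the equations of the hypersurfaces. It has degree $O(q)$, and by (R) the $q^6$ points lie in $S_0(f)$. By Lemma 7, they survive all the gcds in general coordinates.

With several blocks there is a further difficulty. The input of a later block depends on the coordinates used in the earlier ones. We therefore need a construction that is stable under perturbation.

### 4.1 Construction

Fix a schedule and an integer $q\ge2$. For each block, write $m_i+1$ as a sum of $2$'s and $3$'s with product $M(m_i+1)$. Going down from $n_i$, divide the indices of the block into consecutive *groups*, one for each summand $c$. We call $c$ the *weight* of the group. The last group of the block receives $c-1$ indices, and every other group receives $c$ indices.

In a group that is not last in its block, the smallest index is called a *cone index*. All other indices, including $1$, are *path indices*. Thus every group of weight $c$ has $c-1$ path indices.

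Define a polynomial map $x=\beta(\xi)$ by
$$x_k=\xi_k\mu_k,\qquad \mu_k=\prod_{l<k,\ l\text{ a cone index}}\xi_l .$$
Note that $\mu_k=x_l$ for the largest cone index $l<k$, and $\mu_k=1$ if there is none. Since $x_k$ depends only on $\xi_1,\dots,\xi_k$, the map $\beta$ is defined on every $\mathbb C^\nu$ with $\nu\le n$, and it commutes with the projections $\pi_j$. On $\mathbb C^\nu$ it is an open embedding where $\xi_l\ne0$ for all cone indices $l<\nu$.

Put $\xi_0=0$. An *edge of length $e$* in $\mathbb C^\nu$ is a function
$$\lambda=\xi_b-q^e\xi_a-\rho,\qquad \rho\in\{0,1,\dots,q^e-1\},$$
where $a,b\le\nu$ are distinct, $b$ is a path index, and $a$ is a path index or $0$. The edge *touches* a group if $a$ or $b$ belongs to it.

For each edge of length $1$ in $\mathbb C^n$ that touches the first group, take the polynomial
$$x_b\mu_a-qx_a\mu_b-\rho\mu_a\mu_b\qquad(\text{or } x_b-\rho\mu_b \text{ if } a=0).$$
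It has degree at most $2$ in $x$ and vanishes on $\beta(\{\lambda=0\})$. For the rest of this section, $f$ is the product of these polynomials. There are at most $4n$ pairs $(a,b)$, so
$$\deg f\le8nq.\tag{2}$$

### 4.2 Stability

We identify $\mathbb C^\nu$ with the subspace $x_{\nu+1}=\dots=x_N=0$ of $\mathbb C^N$.

**Definition 10.** A sequence of sets $Y_t\subseteq\mathbb C^N$ *carries* an edge $\lambda$ in $\mathbb C^\nu$ if, on every ball about $0$ in $\mathbb C^\nu$, there are holomorphic functions $\lambda_t$ (for large $t$) that are real at real points, converge uniformly to $\lambda$, and satisfy $\beta(\{\lambda_t=0\})\subseteq Y_t$.

**Lemma 11.** *Suppose that $Y_t\subseteq\mathbb C^\nu$ carries an edge in $\mathbb C^\nu$. Let $U_t\to I$ be real unipotent upper triangular matrices. Then $U_tY_t$ carries the same edge.*

*Proof.* Put $x'=U_t^{-1}\beta(\xi)$. As monomials in $\xi$, all $x_i$ with $i\ge k$ are divisible by $\mu_k$. If $l$ is a cone index, all $x_i$ with $i>l$ are divisible by $x_l$. Hence
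$$x'_k=\mu_k\,(\xi_k+o(1)),\qquad x'_l=x_l\,(1+o(1)),$$
where each $o(1)$ is a real polynomial in $\xi$ of bounded degree whose coefficients tend to $0$.

So the rational map $\gamma_t=\beta^{-1}U_t^{-1}\beta$ has coordinates $(\xi_k+o(1))/(1+o(1))$. On any ball it is holomorphic for large $t$ and tends to the identity. Take $\lambda_t$ on a larger ball. Then the functions $\lambda_t\circ\gamma_t$ have the required properties. ∎

**Lemma 12.** *Let $\{\nu'+1,\dots,\nu\}$ be a group of weight $c$, and let $p_t$ be a sequence of polynomials in $N\ge\nu$ variables. Suppose that $S_{\nu-1}(p_t)$ carries every edge of length $e$ in $\mathbb C^\nu$ that touches the group. Then every edge of length $ce$ in $\mathbb C^{\nu'}$ is carried*

1. *by $\pi_{\nu'}(S_{\nu'-1}(p_t))$, if the group is last in its block;*
2. *by $S_{\nu'-1}(p_t)$, otherwise.*

*Proof.* We write $S_j$ for $S_j(p_t)$. Let $\xi_b-q^{ce}\xi_a-\rho$ be an edge in $\mathbb C^{\nu'}$. Let $k_1,\dots,k_{c-1}$ be the path indices of the group, and put $k_0=a$, $k_c=b$. Expand $\rho=\sum_{\alpha=1}^c\rho_\alpha q^{(c-\alpha)e}$ in base $q^e$. The edges
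$$\lambda_\alpha=\xi_{k_\alpha}-q^e\xi_{k_{\alpha-1}}-\rho_\alpha\qquad(1\le\alpha\le c)$$
touch the group, and their common zeros satisfy $\xi_b=q^{ce}\xi_a+\rho$.

Let $\eta$ be the list of coordinates of $\mathbb C^\nu$ other than $\xi_{k_1},\dots,\xi_{k_c}$. It contains all cone coordinates. The map $\xi\mapsto(\eta,\lambda_1,\dots,\lambda_c)$ is a real affine automorphism.

Fix an arbitrarily large polydisc $\Delta$ about $0$. Replace each $\lambda_\alpha$ by its approximation $\lambda_{\alpha,t}$ on a sufficiently large ball. For large $t$, the perturbed map has an inverse $\psi_t$ on $\Delta$. This inverse is real at real points and converges, together with its derivatives, to the affine inverse. For nonempty $J\subseteq\{1,\dots,c\}$ put
$$Q_J=\psi_t\big(\{(\eta,z)\in\Delta: z_\alpha=0\text{ for }\alpha\in J\}\big),\qquad Q=Q_{\{1,\dots,c\}}.$$
On $Q$ we have $\xi_b=\phi_t(\eta)$, where $\phi_t\to q^{ce}\xi_a+\rho$.

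We claim that
$$\beta(Q_J)\subseteq S_{\nu-|J|}.\tag{3}$$
For $|J|=1$ this is the hypothesis. Where all cone coordinates are nonzero, $\beta$ is an open embedding, so (3) follows there from (R) by induction on $|J|$. Such points are dense in $Q_J$, and the claim follows.

*Case 1.* Here $\nu'=\nu-c+1$, and $\pi_{\nu'}(Q)$ is the graph $\xi_b=\phi_t(\eta)$. By (3), $\beta$ maps this graph into $\pi_{\nu'}(S_{\nu'-1})$. The functions $\xi_b-\phi_t(\eta)$ are the required approximations.

*Case 2.* Here $\nu'=\nu-c$, and $l=\nu'+1$ is the cone index of the group. We restrict for now to the points whose other cone coordinates are nonzero.

Let $J$ be $\{1,\dots,c-1\}$ or $\{2,\dots,c\}$. The equations $\lambda_\alpha=0$ with $\alpha\in J$ determine $\xi_{k_1},\dots,\xi_{k_{c-1}}$ from $\xi_1,\dots,\xi_l$. So $\pi_l$ is an open embedding of $Q_J$ into $\mathbb C^l$ for large $t$. The same holds for $\pi_l\beta=\beta\pi_l$. Thus $\beta$ embeds $Q_J$ as an $l$-dimensional submanifold, which lies in $S_l$ by (3).

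All $x_k$ with $k\ge l$ are divisible by $\xi_l$. Hence $\beta$ maps $Q_J\cap\{\xi_l=0\}$ onto an open subset of $\mathbb C^{\nu'}$. The two submanifolds therefore meet in the union of $\beta(Q)$ and an open subset of $\mathbb C^{\nu'}$. That open subset is nonempty, since it contains $\beta(Q\cap\{\xi_l=0\})$. By (R), we get $\mathbb C^{\nu'}\subseteq S_{\nu'}$.

Now apply (R) to the $\nu'$-dimensional submanifolds $\mathbb C^{\nu'}$ and $\beta(Q)$. Their intersection is the image under $\beta$ of the graph $\xi_b=\phi_t(\eta)|_{\xi_l=0}$ in $\mathbb C^{\nu'}$. So this image lies in $S_{\nu'-1}$. By density, the restriction on the other cone coordinates can be dropped. The functions $\xi_b-\phi_t(\eta)|_{\xi_l=0}$ are the required approximations. ∎

For $0<\varepsilon\le\infty$, let $\mathcal N_\varepsilon$ be the set of real matrices $LU$, where $L$ is invertible and lower triangular, and $U$ is unipotent upper triangular with all entries of $U-I$ smaller than $\varepsilon$ in absolute value. This set is open and semi-algebraic. Let $\mathcal O$ be the set of $A\in GL_n(\mathbb R)$ for which $\mathrm{Hp}_{\mathbf m}(f_A)$ has at least $q^{e(\mathbf m)}$ distinct real roots.

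**Proposition 13.** *There are $\varepsilon>0$ and a proper algebraic subset $Y\subset GL_n(\mathbb C)$ such that $\mathcal N_\varepsilon\setminus Y\subseteq\mathcal O$.*

*Proof.* By Lemma 6(4), $\mathcal O$ is semi-algebraic. So it suffices to show that $\mathcal O\cap\mathcal N_\varepsilon$ is dense in $\mathcal N_\varepsilon$ for some $\varepsilon$. Suppose not. Then for each $t\ge1$ there is a nonempty open set $\mathcal V_t\subseteq\mathcal N_{1/t}$ disjoint from $\mathcal O$.

For each $t$ we choose real matrices $A_1,\dots,A_r$ in turn and define $g_i$ by (1). The index $t$ is omitted from the notation. We maintain three conditions.

- (a) $A_i\cdots A_1\in\mathcal V_t$.
- (b) $A_i$ is general for $g_i$ in the sense of Lemma 7.
- (c) $(g_i)_{A_i}=(p_i)_{L_i}$, where $L_i$ is real and lower triangular, and the sequence $V(p_i)$ carries every edge of length $e_i$ in $\mathbb C^{n_i}$ that touches the first group of block $i$.

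To start, take a general $A_1=L_1U\in\mathcal V_t$ and put $p_1=f_U$. Condition (c) follows from the definition of $f$ and Lemma 11.

Suppose that $A_i$ has been chosen, and put $\nu=n_{i+1}$. Apply Lemma 12 to the groups of block $i$ in turn. It shows that $\pi_\nu(S_{\nu-1}(p_i))$ carries all edges of length $e_{i+1}$ in $\mathbb C^\nu$. Let $L'$ be the upper left $\nu\times\nu$ submatrix of $L_i$, so that $\pi_\nu L_i=L'\pi_\nu$. By Lemma 7,
$$V(g_{i+1})\supseteq\pi_\nu\big(A_iS_{\nu-1}(g_i)\big)=L'\,\pi_\nu\big(S_{\nu-1}(p_i)\big).$$
Hence $g_{i+1}=p'_{L'}$, where $V(p')$ carries all those edges.

If $i<r$, choose a general $A_{i+1}$ so close to $I$ that (a) holds and $A_{i+1}L'=L_{i+1}U'$, with $U'$ unipotent upper triangular and within $1/t$ of $I$. By Lemma 11, $p_{i+1}=p'_{U'}$ satisfies (c).

If $i=r$, then $\nu=1$, and $V(p')$ carries $\xi_1-\rho$ for every integer $0\le\rho<q^{e(\mathbf m)}$. So, for large $t$, the polynomial $p'$ has a real root within $1/3$ of each $\rho$. By Lemma 6(3), $A_r\cdots A_1\in\mathcal O$. This contradicts (a). ∎

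### 4.3 Proof of Theorem 4(1)

Take $q=\lfloor d/(18n^3)\rfloor$ and $k=2n^2+1$. Let $\varepsilon$ and $Y$ be as in Proposition 13.

A real matrix lies in $\mathcal N_\infty$ exactly when its leading principal minors are nonzero. By Lemma 8, there are $B_1,\dots,B_k\in GL_n(\mathbb R)$ such that every $A\in GL_n(\mathbb R)$ satisfies $AB_i\in\mathcal N_\infty$ for more than $n^2$ indices. Since $O(n)$ is compact, there is a finite $K$ such that every $A\in O(n)$ satisfies $AB_i\in\mathcal N_K$ for more than $n^2$ indices.

Let $T=\mathrm{diag}(1,\delta,\dots,\delta^{n-1})$. We have $(T^{-1}UT)_{ij}=\delta^{j-i}U_{ij}$, so $\mathcal N_KT\subseteq\mathcal N_\varepsilon$ for small $\delta>0$. Thus the matrices $B'_i=B_iT$ have the property that
$$\text{every }A\in O(n)\text{ satisfies }AB_i'\in\mathcal N_\varepsilon\text{ for more than }n^2\text{ indices }i.\tag{4}$$
By compactness, (4) persists under small changes of the $B'_i$. So we may assume that they are rational and satisfy the conclusion of Lemma 8 for $Y$.

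Every real invertible matrix is a lower triangular matrix times an orthogonal one. The set $\mathcal N_\varepsilon$ is invariant under left multiplication by invertible lower triangular matrices. Hence (4) holds for all $A\in GL_n(\mathbb R)$. So for every such $A$, some $AB'_i$ lies in $\mathcal N_\varepsilon\setminus Y\subseteq\mathcal O$.

Let $F$ be $\prod_{i=1}^kf_{B'_i}$ with denominators cleared. By (2),
$$\deg F\le8nq(2n^2+1)\le18n^3q\le d.$$
For every $A$, the polynomial $F_A$ has a factor $f_{AB'_i}$ with $AB'_i\in\mathcal O$. Lemma 6(1) completes the proof. ∎

## 5. Upper Bound: Ramification points of curves

Let $X\subset\mathbb C^n$ be finite. For an integer $s\ge0$, let $\chi_X(s)$ be the dimension of the space of functions on $X$ given by polynomials of degree less than $s$. Put $T_X(s)=|X|-\chi_X(s)$. This is the dimension of the space of linear relations among the evaluations at points of $X$. Hence $T_{X'}(s)\le T_X(s)$ for $X'\subseteq X$.

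The *interpolation degrees* of $X$ are the integers $1\le\delta_1\le\dots\le\delta_{|X|}\le|X|$ defined by $\#\{i:\delta_i\le s\}=\chi_X(s)$. Put
$$\Phi_j(X)=\sum_i\delta_i^{\,j}.$$
Then $\Phi_0(X)=|X|$ and $\Phi_1(X)=\sum_{s\ge0}T_X(s)$.

We need one consequence of Macaulay's theorem (Bruns and Herzog, 1993, Section 4.2). If the Hilbert function $H$ of a standard graded algebra satisfies $H(i)\le i$, then $H$ is nonincreasing from $i$ on. This applies to $H(i)=\chi_X(i+1)-\chi_X(i)$. If $\chi_X(2k)\le k^2$, then $H(i)\le\chi_X(2k)/k\le i$ for some $i$ with $k\le i<2k$. Therefore, for $k\ge1$,
$$\chi_X(2k)\le k^2\quad\Longrightarrow\quad\chi_X(t)\le\chi_X(2k)\,(1+t/k)\ \text{ for all }t.\tag{5}$$

Throughout this section, $\mathcal C\subset\mathbb C^n$ is a nonempty algebraic set of pure dimension one, and $u$ is a linear form with $|p|=O(1+|u(p)|)$ on $\mathcal C$. A *ramification point* is a point at which $u|_{\mathcal C}$ is not locally injective. Let $\Sigma$ be any set of ramification points.

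Let $\Gamma=\mathcal C\cap\{u=c\}$ be a fibre without ramification points. Put $D=|\Gamma|$, and let $\delta_1,\dots,\delta_D$ be the interpolation degrees of $\Gamma$. The curve has $D$ sheets $p_1(u),\dots,p_D(u)$ over the $u$-line. By the growth condition, each component $Z$ has degree $|\Gamma\cap Z|$.

**Lemma 14.** *We have $|\Sigma|\le2\Phi_1(\Gamma)$, and all interpolation degrees of $\Sigma$ are at most $2D$.*

*Proof.* Choose polynomials $b_i$ of degree less than $\delta_i$ that form a basis of the functions on $\Gamma$. Then $\det(b_i(p_\alpha(u)))^2$ is a nonzero polynomial in $u$ of degree at most $2\Phi_1(\Gamma)$.

Consider a ramification point over $u=c_0$. There are two cases.

- It lies on two unramified branches. Then the difference of the two corresponding columns is divisible by $u-c_0$.
- It lies on a branch of index $k\ge2$. Then the discrete Fourier transform of the $k$ corresponding columns separates the Puiseux exponents modulo $1$. One of the new columns is divisible by $(u-c_0)^{(k-1)/k}$.

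Different points over $c_0$ use different columns. So each ramification point adds at least $1$ to the order of the squared determinant at $c_0$. This proves the first claim.

For the second claim we may assume $D\ge2$, since otherwise $\Sigma$ is empty. Choose a linear form $\ell$ that is injective on $\Sigma\cup\Gamma$. The polynomial $P(u,z)=\prod_\alpha(z-\ell(p_\alpha(u)))$ has degree $D$ and is coprime to $\partial P/\partial z$. Both vanish on the image of $\Sigma$ under $(u,\ell)$. A finite complete intersection of plane curves of degrees $D$ and $D-1$ imposes independent conditions in degree $2D-3$. The claim follows. ∎

The next lemma is a Cayley–Bacharach inequality of a familiar kind; compare Geramita, Kreuzer and Robbiano (1993).

**Lemma 15.** *Let $X$ be finite and $\tau\ge1$. Let $W$ be the set of $p\in X$ such that every polynomial of degree less than $\tau$ vanishing on $X\setminus\{p\}$ also vanishes at $p$. Then $T_X(\tau)\le|W|$. If $W\ne\emptyset$, then $|W|\ge\tau$ and*
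$$\chi_W(s)\le2s|W|/\tau\qquad(1\le s\le\tau).$$

*Proof.* The indicator function of each point of $X\setminus W$ is given by a polynomial of degree less than $\tau$. This proves the first claim. By subtracting multiples of these polynomials, we also see that no polynomial of degree less than $\tau$ is nonzero at exactly one point of $W$.

We show that $\chi_W(a+b)\ge\chi_W(a)+\chi_W(b)$ when $a,b\ge1$ and $a+b\le\tau$. Choose $I\subseteq W$ with $|I|=\chi_I(a)=\chi_W(a)$. For $p\in I$, let $\iota_p$ be a polynomial of degree less than $a$ that restricts on $I$ to the indicator function of $p$.

If $g$ has degree less than $b$ and vanishes on $W\setminus I$, then $g\iota_p$ vanishes on $W\setminus\{p\}$, so $g(p)=0$. Hence there is $J\subseteq W\setminus I$ with $|J|=\chi_J(b)=\chi_W(b)$.

For each $p'\notin I$, some polynomial of degree at most $a$ vanishes on $I$ but not at $p'$. Indeed, if some $\iota_p(p')\neq0$, multiply $\iota_p$ by an affine function that vanishes at $p$ but not at $p'$. Otherwise take $1-\sum_p\iota_p$.

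For $p'\in J$, multiply this polynomial by one of degree less than $b$ that gives the indicator function of $p'$ on $J$. Up to a scalar, the product is the indicator function of $p'$ on $I\cup J$, and its degree is less than $a+b$. The points of $I$ are treated in the same way. So $\chi_W(a+b)\ge|I|+|J|$.

It follows that $\lfloor\tau/s\rfloor\chi_W(s)\le|W|$. This gives both remaining claims. ∎

**Lemma 16.** *Put $\Lambda=160\ln(2D)$. For every integer $\tau$ with $1\le\tau\le2D$,*
$$T_\Sigma(\tau)\le\frac{2304\,D^2}{\tau}+8\sum_{i:\ \Lambda\delta_i>\tau}\delta_i .$$

*Proof.* Put $t=\lfloor\tau/\Lambda\rfloor$. The last sum equals
$$\Psi=\sum_{\delta_i>t}\delta_i=t\,T_\Gamma(t)+\sum_{s\ge t}T_\Gamma(s).$$
If $t=0$, the claim follows from Lemma 14. Let $t\ge1$, and take $W\subseteq\Sigma$ from Lemma 15. We may assume that $W\neq\emptyset$. Then $\omega=|W|/\tau\ge1$.

For $s\ge1$, let $\mathcal C_s$ be the union of those components of $\mathcal C$ on which every polynomial of degree less than $s$ that vanishes on $W$ is zero. Then $\mathcal C=\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$. Put $\Gamma_s=\Gamma\cap\mathcal C_s$.

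*Step 1: counting $W$.* A component $Z$ of $\mathcal C_s$ that is not in $\mathcal C_{s+1}$ contains at most $s\deg Z$ points of $W$, by Bézout's theorem. So the number of points of $W$ on components outside $\mathcal C_t$ is at most
$$\sum_{s=1}^{t-1}s\,(|\Gamma_s|-|\Gamma_{s+1}|)=\sum_{s=1}^t(|\Gamma_s|-|\Gamma_t|).$$
The other points of $W$ are ramification points of $\mathcal C_t$. By Lemma 14, their number is at most $2t|\Gamma_t|+2\sum_{s\ge t}T_\Gamma(s)$. Since $|\Gamma_s|\le\chi_{\Gamma_s}(t)+T_\Gamma(t)$, we obtain
$$|W|\le2\sum_{s=1}^t\chi_{\Gamma_s}(t)+2\Psi.\tag{6}$$

*Step 2: bounding the terms.* Let $12\sqrt\omega\le s\le t$ and $k=\lfloor s/3\rfloor$. Then $k\ge s/4\ge3\sqrt\omega$. Choose $\chi_{\Gamma_s}(2k)$ polynomials $b_i$ of degree less than $2k$ that are linearly independent on $\Gamma_s$.

The products $u^ab_i$ with $0\le a<k$ are linearly independent on $\mathcal C_s$. To see this, divide a relation $\sum P_i(u)b_i=0$ by the largest power of $u-c$ common to the $P_i$, and restrict it to $\Gamma_s$.

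These products have degree less than $s$. By the definition of $\mathcal C_s$, they are also independent on $W$. Lemma 15 gives $k\,\chi_{\Gamma_s}(2k)\le2s\omega$, so $\chi_{\Gamma_s}(2k)\le8\omega\le k^2$. By (5),
$$\chi_{\Gamma_s}(t)\le8\omega\,(1+4t/s)\le40\,\omega t/s .$$

*Step 3: summing.* For $s<12\sqrt\omega$ we use $\chi_{\Gamma_s}(t)\le D$. Then (6) gives
$$|W|\le24D\sqrt\omega+80\,\omega t\ln t+2\Psi .$$
By the choice of $t$, the middle term is at most $|W|/2$. Hence
$$|W|\le48D\sqrt{|W|/\tau}+4\Psi\le\tfrac12|W|+1152D^2/\tau+4\Psi .$$
Since $T_\Sigma(\tau)\le|W|$, the lemma follows. ∎

**Proposition 17.** *For every integer $j\ge0$,*
$$\Phi_j(\Sigma)\le\big(320\ln(2D)\big)^{j+1}\max\big(\Phi_{j+1}(\Gamma),\,D^{j+1}\big).$$

*Proof.* For $j=0$, use Lemma 14. For $j\ge1$, Lemma 14 gives
$$\Phi_j(\Sigma)=\sum_{\tau=0}^{2D-1}\big((\tau+1)^j-\tau^j\big)\,T_\Sigma(\tau).$$
Use Lemma 14 for $\tau=0$ and Lemma 16 for $\tau\ge1$. The terms containing the $\delta_i$ contribute at most
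$$8\sum_i\delta_i\lceil\Lambda\delta_i\rceil^j\le8(2\Lambda)^j\Phi_{j+1}(\Gamma).$$
The others contribute at most
$$2304\,D^2\,j(2D)^{j-1}\big(1+\ln(2D)\big)\le22(2\Lambda)^jD^{j+1},$$
because $1+\ln(2D)\le3\Lambda/160$ and $j\Lambda\le\Lambda^j$. Finally, $30\le2\Lambda$. ∎

## 6. Upper Bound: Projection in general coordinates

We first treat one block. The idea is to lift its projection polynomials back to $\mathbb C^n$. A factor that survives the gcd turns out to come from two sheets that really meet there. Crossings created by the projection are removed.

Fix $g\in\mathbb C[x_1,\dots,x_n]$ and put $G=GL_n(\mathbb C)$. Let $A$ be a matrix of indeterminates with rows $a_1,\dots,a_n$. For $1\le j\le n$, let $H_j$ be the squarefree part of $\mathrm{Hp}(g_A,[x_n,\dots,x_{j+1}])$ over $\mathbb C(A)$. We normalize it to lie in $\mathbb C[A,x_1,\dots,x_j]$ and to have no nonconstant factor in $\mathbb C[A]$. We regard $V(H_j)$ as a subset of $G\times\mathbb C^j$. Define
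$$\varphi_j:G\times\mathbb C^n\to G\times\mathbb C^j,\qquad \varphi_j(A,p)=(A,\,a_1\cdot p,\dots,a_j\cdot p).$$

An irreducible subvariety $X\subseteq G\times\mathbb C^n$ is *$j$-critical* if the one-forms $\theta_i=a_i\cdot dp$, for $1\le i\le j$, are linearly dependent on its tangent space at a general point.

**Lemma 18.** *Let $X$ be $j$-critical. There is a nonempty Zariski open set $G'\subseteq G$ such that*
$$|p|=O\Big(1+\sum_{i<j}|a_i\cdot p|\Big)\quad\text{on }X,$$
*locally uniformly in $A\in G'$. In particular, $\varphi_{j-1}|_X$ is finite over $G'\times\mathbb C^{j-1}$.*

*Proof.* Let $Z$ be the closure of the image of $X$ in $\mathbb C^n$. By generic smoothness, at a general $(A,p)\in X$ some nonzero $\zeta\in\langle a_1,\dots,a_j\rangle$ vanishes on $T_pZ$.

Let $N\subset\mathbb P^n\times\mathbb P^{n-1}$ be the closure of the set of pairs $(p,[\zeta])$ with $p$ smooth on $Z$ and $\zeta|_{T_pZ}=0$. It is irreducible of dimension $n-1$. Its part $N_\infty$ with $p$ at infinity has dimension at most $n-2$. For every $(A,p)$ in the closure of $X$ in $G\times\mathbb P^n$, there is a nonzero $\zeta\in\langle a_1,\dots,a_j\rangle$ with $(p,[\zeta])\in N$.

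Fix $(p,[\zeta])\in N_\infty$, and view $p$ as a direction. Consider the conditions on $A$ that $a_i\cdot p=0$ for $i<j$ and that $\zeta\in\langle a_1,\dots,a_j\rangle$. The first has codimension $j-1$. Given the first, the second has codimension at least $n-j$. Indeed, either $\langle a_1,\dots,a_{j-1}\rangle$, a subspace of the $(n-1)$-dimensional space $p^\perp$, contains $\zeta$, or else $a_j\in\langle a_1,\dots,a_{j-1},\zeta\rangle$.

The total codimension is at least $n-1>\dim N_\infty$. So, for $A$ in a nonempty Zariski open set $G'$, the closure of $X$ has no point at infinity with $a_i\cdot p=0$ for all $i<j$. A sequence violating the estimate would accumulate at such a point. ∎

We note a consequence. Suppose that a hypersurface $V(h)\subset G\times\mathbb C^j$ is the closure of $\varphi_j(X)$, with $X$ $j$-critical. Then $|x_j|=O(1+\sum_{i<j}|x_i|)$ on $V(h(A,\cdot))$ for general $A$. So the degree of $h$ in $x_j$ equals its total degree in $x$. We then say that $h$ is *monic in $x_j$*. Its leading coefficient depends only on $A$.

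The next lemma is the only place where the upper bound uses the gcd.

**Lemma 19.** *$H_j$ does not involve $a_{j+1},\dots,a_n$.*

*Proof.* Let $j=n-1$. The resultant of $\bar g_A$ and $\partial\bar g_A/\partial x_n$ vanishes exactly when $\bar g$ fails to have precisely $\deg\bar g$ distinct zeros on the line $\{p:a_i\cdot p=x_i,\ i<n\}$. This condition does not involve $a_n$. Hence neither do the equations of its irreducible components.

Let $j<n-1$. The polynomial $H_j$ divides $\mathrm{Bp}(H_{j+1},[x_{j+1}])$. By induction it does not involve $a_{j+2},\dots,a_n$. Since $\mathrm{Hp}$ is symmetric in the eliminated variables, exchanging $a_{j+1}$ and $a_{j+2}$ changes $H_j$ only by a constant factor. So $H_j$ does not involve $a_{j+1}$ either. ∎

**Proposition 20.** *There are algebraic sets $X_n,\dots,X_1\subset G\times\mathbb C^n$ with the following properties.*

1. *The components of $X_j$ are $j$-critical, and $\varphi_j$ maps them birationally to the components of $V(H_j)$, one to each.*
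2. *For $j<n$, if $(A,p)$ is a general point of a component of $X_j$, then $p$ is a ramification point of the linear form $a_j$ on the curve*
$$\{p':(A,p')\in X_{j+1},\ a_i\cdot p'=a_i\cdot p\ \text{ for }i<j\}.$$

*Proof.* Take $X_n=G\times V(g)$. Suppose that $X_{j+1}$ has been constructed, and let $h$ be an irreducible factor of $H_j$. We construct the component of $X_j$ that lies over $V(h)$.

*Step 1: the sheets.* The set $X_{j+1}$ has pure dimension $n^2+j$. By Lemma 18, $\varphi_j:X_{j+1}\to G\times\mathbb C^j$ is finite over general $A$, and $H_{j+1}$ is monic in $x_{j+1}$.

Choose $k$ with $\partial h/\partial x_k\not\equiv0$. Near a general point of $V(h)$, we use $h$ as a coordinate in place of $x_k$. There the covering is unramified off $V(h)$. After a substitution $h=\sigma^N$, its sheets become single-valued and bounded. So they extend to holomorphic maps $p_\alpha$ across $\sigma=0$.

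The roots of $H_{j+1}$ in $x_{j+1}$ are the functions $v_\alpha=a_{j+1}\cdot p_\alpha$. The discriminant of $H_{j+1}$ vanishes on $V(h)$. Hence, for some $\alpha$ and $\alpha'$,
$$w=v_\alpha-v_{\alpha'}=\sigma^\kappa w_0,\qquad\kappa\ge1,\quad w_0|_{\sigma=0}\not\equiv0 .$$

*Step 2: the two sheets meet.* On a sheet $p$ with $v=a_{j+1}\cdot p$, use the coordinates $(A,x_1,\dots,x_j)$ away from $\sigma=0$. The forms $\theta_i=dx_i-p\cdot da_i$ with $i\le j$ are independent. By criticality, $\theta_{j+1}=dv-p\cdot da_{j+1}$ is a combination of them. Comparing coefficients gives
$$\nabla_{a_{j+1}}v=p,\qquad\nabla_{a_i}v=-\frac{\partial v}{\partial x_i}\,p\quad(i\le j).\tag{7}$$
By Lemma 19, $\sigma$ does not depend on $a_{j+1}$. Therefore
$$p_\alpha-p_{\alpha'}=\nabla_{a_{j+1}}w=\sigma^\kappa\,\nabla_{a_{j+1}}w_0 .$$
So the two sheets have a common value $p^*$ on $\sigma=0$.

*Step 3: their intersection is $j$-critical.* Subtract the second equations of (7) for the two sheets, and multiply by $h/w$. We get
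$$\frac{h\,\nabla_{a_i}w}{w}+\frac hw\frac{\partial w}{\partial x_i}\,p_\alpha=-\,h\frac{\partial v_{\alpha'}}{\partial x_i}\cdot\frac{\nabla_{a_{j+1}}w_0}{w_0}.$$
Let $\partial$ be a partial derivative in the coordinates $(A,x)$. Then
$$h\,\partial=\tfrac1N(\partial h)\,\sigma\,\partial_\sigma+\sigma^N\partial',$$
where $\partial'$ is the same derivative with $\sigma$ held fixed, and $\partial'=0$ for $\partial=\partial/\partial x_k$. At points of $\sigma=0$ with $w_0\ne0$, it follows that $h\,\partial v_{\alpha'}=0$ and $h\,\partial w/w=(\kappa/N)\,\partial h$. By continuity,
$$\nabla_{a_i}h+\frac{\partial h}{\partial x_i}\,p^*=0\quad\text{on }\sigma=0\qquad(i\le j).\tag{8}$$

Taking $i=k$ shows that $p^*$ is given by a rational map on $V(h)$. Let $X$ be the closure of the set of points $(A,p^*(A,x))$. Since $a_i\cdot p^*=x_i$, the map $\varphi_j:X\to V(h)$ is birational. By Lemma 19 and (8), we have on $X$
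$$0=dh=\sum_{i\le j}\frac{\partial h}{\partial x_i}\,(dx_i-p^*\cdot da_i)=\sum_{i\le j}\frac{\partial h}{\partial x_i}\,\theta_i .$$
So $X$ is $j$-critical. Let $X_j$ be the union of these varieties over all $h$. This proves 1.

*Step 4: ramification.* By Lemma 18, $h$ is monic in $x_j$, so we may take $k=j$. Fix $A,x_1,\dots,x_{j-1}$ and let $\sigma\to0$. Then $p_\alpha$ and $p_{\alpha'}$ are distinct points of the curve with the same value of $x_j$, and both tend to $p^*$. This proves 2. ∎

We use the following estimate twice.

**Lemma 21.** *Let $K\ge3$ and $\gamma\ge1$. Suppose that $\epsilon_k\ge(4/3)^{k-1}$ and $\gamma\sum_k1/\epsilon_k\le\kappa$. Put $b_1=d\ge2$ and $b_{k+1}=b_k(K\epsilon_k\ln b_k)^{\gamma/\epsilon_k}$. Then $b_k\le C'd\ln^\kappa d$, where $C'$ depends only on $K,\gamma,\kappa$.*

*Proof.* The sequence $b_k$ increases. The product $\prod_k(K\epsilon_k)^{\gamma/\epsilon_k}$ is bounded by a constant $K'$ depending only on $K$ and $\gamma$. So $b_k\le K'd\max(1,\ln b_k)^\kappa$. This first gives $\ln b_k=O(\ln d)$, and then the claim. ∎

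**Theorem 22** (One block). *There is an absolute constant $C_1$ with the following property. Let $\deg g\le d$, where $d\ge2$ is real, and let $1\le m<n$. For general $A$, the squarefree part of $\mathrm{Hp}(g_A,[x_n,\dots,x_{n-m+1}])$ has degree at most $(C_1d\ln^3d)^{M(m+1)}$.*

*Proof.* Take a general point $(A,c_1,\dots,c_{n-1})$, and put
$$\Gamma_j=\{p:(A,p)\in X_j,\ a_i\cdot p=c_i\ (i<j)\},$$
$$\mathcal C_j=\{p:(A,p)\in X_{j+1},\ a_i\cdot p=c_i\ (i<j)\}.$$
Since $H_j$ is squarefree and monic in $x_j$, its degree in $x$ is at most $|\Gamma_j|$. By Lemma 6(4), it suffices to bound $|\Gamma_{n-m}|$.

The set $\mathcal C_j$ is cut from $X_{j+1}$ by $n^2+j-1$ equations. By Lemma 18, it satisfies the growth condition of Section 5 for $u=a_j\cdot p$. So it is empty or of pure dimension one. If it is empty, then so are $\Gamma_j,\dots,\Gamma_1$. Otherwise $\Gamma_{j+1}$ is a fibre without ramification points, and $\Gamma_j$ consists of ramification points by Proposition 20(2). Thus Proposition 17 applies with $\Gamma=\Gamma_{j+1}$ and $\Sigma=\Gamma_j$.

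Put $b_1=d$ and $b_{k+1}=b_k(640M(k)\ln b_k)^{1/M(k)}$. We prove by induction on $k$ that
$$\Phi_s(\Gamma_{n-k+1})\le b_k^{M(k+s)}\qquad\text{for all }s\ge0.\tag{9}$$
For $k=1$ we have $|\Gamma_n|\le d$, so $\Phi_s(\Gamma_n)\le d^{s+1}\le d^{M(s+1)}$.

Assume (9) for $k$. Then $D=|\Gamma_{n-k+1}|\le b_k^{M(k)}$, and Proposition 17 gives
$$\Phi_s(\Gamma_{n-k})\le\big(640M(k)\ln b_k\big)^{s+1}\max\big(b_k^{M(k+s+1)},\ b_k^{(s+1)M(k)}\big).$$
By the definition of $M$, we have $(s+1)M(k)\le M(k+s+1)$. So the right side is at most $b_{k+1}^{M(k+s+1)}$, which completes the induction.

Since $\sum_k1/M(k)=21/8$, Lemma 21 gives $b_k\le C_1d\ln^3d$. Take $k=m+1$ and $s=0$ in (9). ∎

**Proof of Theorem 4(2).** Choose $A_1,\dots,A_r$ in turn, with $A_i$ general for the polynomial $g_i$ of (1). By Lemma 6(1), we may replace $g_i$ by $\bar g_i$ at each step. Put
$$K=\max(3,C_1^{1/3}),\qquad b_1=d,\qquad b_{i+1}=b_i(Ke_i\ln b_i)^{3/e_i}.$$
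If $\deg\bar g_i\le b_i^{e_i}$, then Theorem 22 gives
$$\deg\bar g_{i+1}\le\big(C_1b_i^{e_i}e_i^3\ln^3b_i\big)^{e_{i+1}/e_i}\le b_{i+1}^{e_{i+1}}.$$
Since $e_i\ge2^{i-1}$, Lemma 21 gives $b_{r+1}\le Cd\ln^6d$. By Lemma 6(3), the required bound holds for $A=A_r\cdots A_1$.

Such products are dense in $GL_n(\mathbb C)$, because $A_2,\dots,A_r$ may be taken arbitrarily close to $I$. By Lemma 6(4), the set of $A$ for which the bound holds is constructible. So it contains a nonempty Zariski open set. Such a set contains real matrices, and the statement about $R_{\mathbf m}(d)$ follows. ∎

## 7. Application: Comparing the algorithms

The table lists the exponent $e(\mathbf m)$ for four schedules. Where necessary, the last block is shorter.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| open CAD | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| HpTwo | 3 | 6 | 9 | 18 | 27 | 54 | 81 | 162 |
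| blocks of three | 3 | 4 | 8 | 12 | 16 | 32 | 48 | 64 |
| one block | 3 | 4 | 6 | 9 | 12 | 18 | 27 | 36 |

**Corollary 23.** *Merging two adjacent blocks divides the exponent by more than $6/5$. Hence a schedule with $r$ blocks has $e(\mathbf m)\ge(6/5)^{r-1}M(n)$.*

*Proof.* For $k\ge2$ we have $4\cdot3^{(k-4)/3}\le M(k)\le3^{k/3}$. So
$$M(a+1)M(b+1)\ge16\cdot3^{-7/3}M(a+b+1)>\tfrac65M(a+b+1).\qquad∎$$

**Corollary 24.** *For $n\ge36$ and every schedule, $\ln R_{\mathbf m}(n^4)=\Theta(e(\mathbf m)\ln n)$, with absolute constants. In particular, on inputs of degree at most $n^4$, every schedule produces doubly exponentially many roots in the worst case, however the linear coordinates are chosen.*

*Proof.* Take $d=n^4$ in Theorem 4, and use $e(\mathbf m)\ge M(n)$. ∎

**Remark 25.** This growth belongs to the operator and is not forced by the notion of open weak CAD. The set $f\ne0$ has at most $6(2d)^n$ connected components (Warren, 1968). The endpoints of their projections to the $x_1$-axis cut it into at most $12(2d)^n+1$ open intervals. Each interval is contained in, or disjoint from, each projection, so this is an open weak CAD of $f$ in $\mathbb R$. Since $M(n)>n$ for $n\ge5$, no schedule comes down to the exponent $n$ from five variables on.

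**Remark 26.** The gains in the table do require a change of coordinates. Take $F$ from Theorem 4(1) for the schedule $(1,\dots,1)$, and multiply its images under all permutations of the variables. The product is symmetric, so the gcds remove nothing, as Han et al. (2017) observed. Hence, for fixed $n$, every schedule has worst-case exponent $2^{n-1}$ in the given coordinates.
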